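# A Short Proof that Random Samples Determine the Homology of a Submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Niyogi, Smale and Weinberger says how many random points on a submanifold of Euclidean space are enough for the union of small balls around them to have the homology of the submanifold. We give a short proof, with a slightly smaller sample size and a wider range of radii than in the published theorem. The only geometric input is that a tangent ball whose radius is the reach has no point of the submanifold in its interior. The required volume estimate follows from this by a parity argument. No geodesics, curvature bounds, covering numbers or packing numbers are needed. We also treat noisy data, and we show that one constant in the 2004 preprint must be corrected, as it was in the journal version.

## 1 Introduction

A common model for high dimensional data is that they are drawn from an unknown submanifold of low dimension. One would like to read the topology of that submanifold from the data. Niyogi, Smale and Weinberger [1, 2] showed that this is possible with high confidence. Their bound on the sample size involves the submanifold only through its dimension, its volume and a condition number $1/\tau$. This paper gives a simpler proof of their theorem.

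The proof in [1, 2] has three parts.

1. The union of balls around a dense sample retracts onto the submanifold.
2. A small ball centered on the submanifold contains a definite amount of its volume.
3. A large random sample is therefore dense.

Attali et al. [3] gave a short and sharp treatment of the first part. The second part is the expensive one. In [1] it rests on a bound for the second fundamental form, a parallel transport estimate for the angle between tangent spaces, a comparison of geodesic and Euclidean distance, and a continuation argument for the inverse of a projection. Other treatments use Riemannian volume comparison, which gives a sharper bound [4], or study the projection through the variation of tangent spaces [5]. Recent applications such as [6] take the first part from [3] and the other two from [2].

Our main simplification is in the second part. We need to know that the projection to a tangent space covers a disc. For this it is unnecessary to show that the projection is nonsingular throughout a ball. It is enough that the center of the disc has exactly one preimage in the ball, where the derivative is the identity, and that the boundary is mapped outside the disc. All the Riemannian geometry then drops out. In the third part, Markov's inequality replaces covering, packing and the union bound. The first part reduces to one identity for squared distances.

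These devices have precedents. The tangent ball property is due to Federer [7]. The retraction along normal segments is that of [1], and our Lemma 4.1 is a form of [3, Theorem 3], proved with the same tangent ball. Strzelecki and von der Mosel [8] used linking numbers mod 2 to obtain large projections, and hence volume bounds, for sets of finite tangent-point energy. Theirs is the closest argument to Section 6 that we know. Computing the expected uncovered volume by Fubini's theorem is a standard method that goes back to Robbins [9]. The contribution here is to combine these ideas into a short proof that loses nothing in the constants. Beyond calculus and elementary probability, the only result we quote is the textbook fact that the degree mod 2 is well defined.

## 2 Preliminaries

Let $\mathcal M\subset\mathbb R^N$ be a smooth compact $k$-dimensional submanifold without boundary. It need not be connected or orientable. We write $T_p$ and $T_p^\perp$ for its tangent and normal spaces at $p$, and $\operatorname{vol}$ for $k$-dimensional volume. The open ball of radius $\rho$ about $x\in\mathbb R^N$ is $B_\rho(x)$, and $B^k_\rho$ is a ball of radius $\rho$ in $\mathbb R^k$.

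The condition number of $\mathcal M$ is $1/\tau$, where $\tau$, also called the reach, is the supremum of the radii at which the open normal bundle embeds in $\mathbb R^N$. We use only the following consequence: the map $(p,v)\mapsto p+v$ is injective on the pairs with $p\in\mathcal M$, $v\in T_p^\perp$ and $\|v\|<\tau$.

**Lemma 2.1** *Every point $y$ at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\pi(y)\in\mathcal M$. The vector $y-\pi(y)$ is normal at $\pi(y)$, and $\pi$ is continuous. For all $p,q\in\mathcal M$ and every unit vector $u\in T_p^\perp$,*

$$\|q-(p+\tau u)\|\ge\tau,\qquad\text{equivalently}\qquad \langle q-p,u\rangle\le\frac{\|q-p\|^2}{2\tau}.\tag{1}$$

PROOF: A nearest point $p$ exists by compactness, and differentiating the squared distance shows that $y-p\in T_p^\perp$. Injectivity makes $p$ unique. If $y_j\to y$, every limit point of $\pi(y_j)$ is a nearest point to $y$, so $\pi$ is continuous. For $0<t<\tau$, injectivity also gives $\pi(p+tu)=p$, so $\|q-(p+tu)\|\ge t$. Let $t\to\tau$. Squaring gives the second form of (1). □

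For a finite set $\bar x=\{x_1,\dots,x_n\}\subset\mathbb R^N$ and $\epsilon>0$, put

$$U=\bigcup_{x\in\bar x}B_\epsilon(x).$$

We call $\bar x$ *$s$-dense* if every point of $\mathcal M$ is at distance less than $s$ from some point of $\bar x$. Finally, for $0<\rho<2\tau$, put

$$\theta_\rho=\arcsin\frac{\rho}{2\tau},\qquad \beta(\rho)=\frac{\operatorname{vol}(\mathcal M)}{\cos^k(\theta_\rho)\operatorname{vol}(B^k_\rho)}.$$

Since $\rho\cos\theta_\rho=\tau\sin2\theta_\rho$, the function $\beta$ is nonincreasing on $(0,\tau]$.

## 3 An Outline of the Main Results

The first proposition is deterministic. It is proved in Section 4.

**Proposition 3.1** *If $0<\epsilon\le\frac45\tau$ and the finite set $\bar x\subset\mathcal M$ is $\frac\epsilon2$-dense, then $U$ deformation retracts to $\mathcal M$.*

The second bounds the chance that a sample fails to be dense. It is proved in Section 5, using the volume estimate of Section 6.

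**Proposition 3.2** *Let $\bar x$ consist of $n$ independent uniform points of $\mathcal M$, and let $0<a,b<2\tau$. The probability that $\bar x$ is not $(a+b)$-dense is at most $\beta(b)\,e^{-n/\beta(a)}$.*

Together they give the main theorem.

**Theorem 3.1** *Let $\bar x$ consist of $n$ independent uniform points of $\mathcal M$. Let $0<\epsilon\le\frac45\tau$ and $0<\delta<1$. If*

$$n>\beta(\epsilon/4)\left(\log\beta(\epsilon/4)+\log\frac1\delta\right),\tag{2}$$

*then with probability greater than $1-\delta$ the set $U$ deformation retracts to $\mathcal M$, and so has the same homology.*

PROOF: Take $a=b=\epsilon/4$ in Proposition 3.2. By (2), the sample fails to be $\frac\epsilon2$-dense with probability less than $\delta$. Now apply Proposition 3.1. □

The theorem of Niyogi, Smale and Weinberger [2, Theorem 3.1] assumes $\epsilon<\tau/2$ and

$$n>\beta_1\left(\log\beta_2+\log\frac1\delta\right),\qquad \beta_1=\beta(\epsilon/4),\quad\beta_2=\beta(\epsilon/8).$$

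Since $\beta(\epsilon/4)\le\beta(\epsilon/8)$, it follows from Theorem 3.1.

**Remark 1** The preprint [1] differs from [2] in three respects. It uses the letter $k$ for the ambient dimension as well as that of $\mathcal M$. It uses the larger angle $\theta_\epsilon$ in both constants, which only increases them. And it prints $B^k_\epsilon$ instead of $B^k_{\epsilon/4}$ in $\beta_1$, although its argument uses balls of radius $\epsilon/4$. With $B^k_\epsilon$ the statement is false, as we prove in Section 8.

## 4 The Deformation Retraction

It takes no extra work to let the points lie within a distance $r$ of $\mathcal M$. Theorem 3.1 needs only $r=0$.

**Lemma 4.1** *Let $0\le r<\tau$ and $0<s<\epsilon<\tau$ satisfy*

$$\epsilon^2+(\tau-\epsilon+s)^2\le(\tau-r)^2.\tag{3}$$

*If $\bar x$ is $s$-dense and each of its points is at distance at most $r$ from $\mathcal M$, then $U$ deformation retracts to $\mathcal M$.*

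PROOF: Put $h=\epsilon-s$. By density, $U$ contains every point at distance at most $h$ from $\mathcal M$. By (3) we have $\epsilon+r<\tau$, so $\pi$ is defined on $U$. It suffices to show that for each $y\in U$ the segment from $y$ to $p=\pi(y)$ lies in $U$. Then $(y,t)\mapsto(1-t)y+t\pi(y)$ is a deformation retraction.

This is clear if $\|y-p\|\le h$. Otherwise let $u$ be the unit vector in the direction of $y-p$, and put

$$w=p+hu,\qquad c=p+\tau u.$$

Then $y=(1-\lambda)w+\lambda c$ with $0<\lambda<1$. Choose $x\in\bar x$ with $y\in B_\epsilon(x)$. By (1) we have $\|c-x\|\ge\tau-r$, so (3) gives $\|c-x\|^2\ge\epsilon^2+\|c-w\|^2$. Expanding the square (Stewart's identity), we get

$$\begin{aligned}\epsilon^2>\|y-x\|^2&=(1-\lambda)\|w-x\|^2+\lambda\|c-x\|^2-\lambda(1-\lambda)\|c-w\|^2\\&\ge(1-\lambda)\|w-x\|^2+\lambda\epsilon^2.\end{aligned}$$

Hence $w\in B_\epsilon(x)$, and the segment from $y$ to $w$ lies in this ball. The segment from $w$ to $p$ stays within distance $h$ of $\mathcal M$, so it also lies in $U$. □

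For $r=0$ and $s=\epsilon/2$, condition (3) says that $\epsilon\le\frac45\tau$. This proves Proposition 3.1.

## 5 The Probability Bound

Let $\mu$ be the uniform probability measure on $\mathcal M$. Proposition 6.1 below says that

$$\mu(B_\rho(p))\ge\frac1{\beta(\rho)}\qquad\text{for all }p\in\mathcal M\text{ and }0<\rho<2\tau.\tag{4}$$

PROOF OF PROPOSITION 3.2: Let $V$ be the set of $q\in\mathcal M$ for which $B_a(q)$ contains no sample point. By Fubini's theorem and (4),

$$\mathbb E\,\mu(V)=\int_{\mathcal M}\bigl(1-\mu(B_a(q))\bigr)^n\,d\mu(q)\le e^{-n/\beta(a)}.$$

If $\bar x$ is not $(a+b)$-dense, some $p\in\mathcal M$ is at distance at least $a+b$ from every sample point. Then $\mathcal M\cap B_b(p)\subset V$, so $\mu(V)\ge1/\beta(b)$. By Markov's inequality, this has probability at most $\beta(b)\,e^{-n/\beta(a)}$. □

## 6 Volume and the Condition Number $\frac1\tau$

It remains to prove (4). We use the following standard fact [10, §4].

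*Let $g$ be a smooth map from a compact $k$-manifold without boundary to the sphere $S^k$, where $k\ge1$. Then the number of points in $g^{-1}(z)$ has the same parity for all regular values $z$.*

A point outside the image is a regular value with no preimages. So if some regular value has exactly one preimage, $g$ is onto.

**Proposition 6.1** *For $p\in\mathcal M$ and $0<\rho<2\tau$,*

$$\operatorname{vol}(\mathcal M\cap B_\rho(p))\ge\cos^k(\theta_\rho)\operatorname{vol}(B^k_\rho).$$

PROOF: The case $k=0$ is trivial, so let $k\ge1$. Put the origin at $p$. Let $A=\mathcal M\cap B_\rho(p)$, and let $f:\mathcal M\to T_p$ be the orthogonal projection. By (1), the component in $T_p^\perp$ of any $q\in\mathcal M$ has length at most $\|q\|^2/2\tau$. Therefore

$$\|f(q)\|^2\ge\|q\|^2\left(1-\frac{\|q\|^2}{4\tau^2}\right).$$

This has two consequences:

(i) $p$ is the only zero of $f$ in $A$.

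(ii) On the boundary of $A$ in $\mathcal M$, where $\|q\|=\rho$, we have $\|f(q)\|\ge\rho\cos\theta_\rho$.

Let $D\subset T_p$ be the open disc about $0$ of any radius $\sigma<\rho\cos\theta_\rho$. Choose a smooth map $\varphi:T_p\to S^k$ that sends the complement of $D$ to a point $*$ and maps $D$ diffeomorphically onto $S^k\setminus\{*\}$.[^1] Define $g:\mathcal M\to S^k$ to be $\varphi\circ f$ on $A$ and $*$ elsewhere.

By (ii), $g$ is constant near the boundary of $A$, so it is smooth. By (i), the only preimage of $\varphi(0)$ is $p$. This value is regular because $df_p$ is the identity. Hence $g$ is onto, and so $D\subset f(A)$.

Orthogonal projection does not increase volume, so $\operatorname{vol}(A)\ge\operatorname{vol}(B^k_\sigma)$. Now let $\sigma\to\rho\cos\theta_\rho$. □

[^1]: For example, take $\varphi(z)=(2\psi z,\ \|z\|^2-\psi^2)/(\|z\|^2+\psi^2)$, where $\psi=\exp(-1/(\sigma^2-\|z\|^2))$ on $D$ and $\psi=0$ elsewhere. On $D$ this is the diffeomorphism $z\mapsto z/\psi$ onto $T_p$, followed by inverse stereographic projection.

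The proof of Theorem 3.1 is now complete. It does not depend on the remaining two sections.

## 7 Noisy Data

Lemma 4.1 also gives the result for noisy samples in [1, Theorem 7.1]. That result is stated in terms of a covering number, so here we keep its union bound.

**Theorem 7.1** *Let $0<r<(3-\sqrt8)\tau$, and let $\nu$ be a probability measure supported within distance $r$ of $\mathcal M$. Suppose that $\nu(B_{r/2}(p))\ge\kappa>0$ for all $p\in\mathcal M$, and that $\mathcal M$ is covered by $\ell$ balls of radius $r/2$ centered on $\mathcal M$. Let $\epsilon$ lie between the two numbers*

$$\tfrac12\left(\tau+r\pm\sqrt{\tau^2-6\tau r+r^2}\right).$$

*If $\bar x$ consists of $n>\frac1\kappa(\log\ell+\log\frac1\delta)$ independent draws from $\nu$, then $U$ deformation retracts to $\mathcal M$ with probability greater than $1-\delta$.*

PROOF: The probability that one of the $\ell$ balls contains no sample point is at most $\ell e^{-n\kappa}<\delta$. Outside this event, $\bar x$ is $r$-dense. The assumption on $\epsilon$ says that $(\epsilon-r)(\tau-\epsilon)\ge\tau r$. This forces $r<\epsilon<\tau$, and it is equivalent to (3) with $s=r$. So Lemma 4.1 applies. □

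## 8 The Constant $\beta_1$

We now justify the last sentence of Remark 1. Let $\mathcal M$ be the unit circle in the plane, so that $k=\tau=1$. The constants as printed in [1] are

$$\beta_1^*=\frac{\pi}{\epsilon\sqrt{1-\epsilon^2/4}},\qquad\beta_2^*=8\beta_1^*.$$

They are too small because of the $\log\log$ term that is familiar in random covering problems [11].

**Proposition 8.1** *Fix $0<\delta<1$, and let $n$ be the least integer greater than $\beta_1^*\log(\beta_2^*/\delta)$. For $n$ independent uniform points on the unit circle, the probability that $U$ is connected tends to $0$ as $\epsilon\to0$.*

PROOF: Call an arc between consecutive sample points *long* if it takes up more than the fraction $\gamma=\arcsin(\epsilon)/\pi$ of the circle. The ray from the origin through the midpoint of a long arc misses $U$. Two such rays cut the plane into two sectors, each containing a sample point. So $U$ is disconnected whenever the number $Z$ of long arcs is at least $2$.

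The arc that follows $x_i$ counterclockwise is long with probability $(1-\gamma)^{n-1}$. For $i\ne j$, the arcs that follow $x_i$ and $x_j$ are both long with probability $(1-2\gamma)^{n-1}\le(1-\gamma)^{2(n-1)}$. Hence $\operatorname{Var}Z\le\mathbb EZ$.

Since $\gamma\beta_1^*=1+O(\epsilon^2)$ and $n=O(\epsilon^{-1}\log\epsilon^{-1})$, we have

$$(n-1)\log(1-\gamma)=-\log(\beta_2^*/\delta)+o(1).$$

Therefore

$$\mathbb EZ=n(1-\gamma)^{n-1}=(1+o(1))\,\frac\delta8\log\frac{\beta_2^*}\delta\longrightarrow\infty.$$

By Chebyshev's inequality, $\mathbb P(Z\ge2)\to1$. □

**Remark 2** Although the radius $\epsilon$ is not allowed in $\beta_1$, every smaller multiple of it is allowed once $\epsilon$ is small, with a suitable $\beta_2$. Let $0<\eta<\frac12$ and $\epsilon\le\eta\tau$. Then (3) holds with $r=0$ and $s=(1-\eta)\epsilon$, because it reduces to $(1+\eta^2)\epsilon\le2\eta\tau$. By Lemma 4.1 and Proposition 3.2, the conclusion of Theorem 3.1 holds for

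$$n>\beta\bigl((1-2\eta)\epsilon\bigr)\left(\log\beta(\eta\epsilon)+\log\frac1\delta\right).$$

## References

[1] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Preprint, September 13, 2004.

[2] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete and Computational Geometry 39: 419–441. 2008.

[3] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. Symposium on Computational Geometry, 2024. arXiv:2206.10485.

[4] L. Grillet and J. Souto. Effective estimation of the dimension of a manifold from random samples. arXiv:2209.01839. 2022.

[5] A. Lieutier and M. Wintraecken. Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. arXiv:2412.04906. 2024.

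[6] M. Kerber and B. Razanaparany. Topological inference for degree-Čech complexes. arXiv:2611.31505. 2026.

[7] H. Federer. Curvature measures. Transactions of the American Mathematical Society 93: 418–491. 1959.

[8] P. Strzelecki and H. von der Mosel. Tangent-point repulsive potentials for a class of non-smooth $m$-dimensional sets in $\mathbb R^n$. Part I: Smoothing and self-avoidance effects. arXiv:1102.3642. 2011.

[9] H. E. Robbins. On the measure of a random set. Annals of Mathematical Statistics 15: 70–74. 1944.

[10] J. Milnor. Topology from the Differentiable Viewpoint. University Press of Virginia. 1965.

[11] L. Flatto and D. J. Newman. Random coverings. Acta Mathematica 138: 241–264. 1977.
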